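# Honest Confidence Intervals When the Smoothness Bound Is Chosen after Seeing the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Honest confidence intervals (CIs) in nonparametric regression depend on a smoothness bound, and are often reported for a range of bounds. We determine how long they must be to remain valid at whichever correct bound a reader then selects. We assume Gaussian errors with known variance and a linear parameter whose modulus of continuity is asymptotically a power law with exponent $r$. This covers inference at a point and sharp regression discontinuity under regular designs. As the ratio $K$ of the largest to the smallest bound diverges, the shortest worst-case length is the modulus evaluated at $\sqrt{2\log\log K}+z_{1-\alpha}+o(1)$. When the rate of convergence is $n^{-2/5}$, fixed-length CIs centered at linear estimators have limiting efficiency at most 82.5%, whatever the kernel, bandwidth and critical value. For that rate, we also construct 95% CIs that are first-order optimal in the worst case. When the true function is much smoother than the bound, their limiting expected length exceeds that of unadjusted CIs by at most 11.5%. Finally, if a separate bound is selected at each of $G$ identically designed sites, with $G$ at most a small power of $K$, the minimax inflation of CIs for the pooled effect has exact order $(\log\log K+\sqrt{G\log\log K})^{r/2}$.

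## 1 Introduction

We study inference on a linear parameter $T(f)$ of a regression function $f$, such as its value at a point or its jump at a regression discontinuity (RD) cutoff. Suppose that a derivative of $f$ is bounded by $M$. Armstrong and Kolesár (2020, hereafter AK) show that a simple honest CI is then nearly efficient. It is centered at the kernel estimator with the smallest worst-case root mean squared error (RMSE), and its critical value depends only on the rate of convergence $n^{-r/2}$.

The bound $M$ cannot be learned from the data without further restrictions (Low, 1997). AK therefore advise examining several values. In a footnote, they warn that coverage can fail if this exercise affects the final choice, and point to the bandwidth snooping adjustment of Armstrong and Kolesár (2018b). Their efficiency bounds concern a single $M$ fixed in advance. They do not say what protection against a later choice must cost, or whether kernel CIs remain nearly efficient once it is required.

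In this paper, we answer both questions for Gaussian errors with known variance. We require the reported CIs to cover $T(f)$ simultaneously at all bounds that $f$ satisfies. We first characterize the attainable lengths in finite samples, up to a factor that depends only on the confidence level. We then impose a power-law condition on the modulus of continuity, let the ratio $K$ of the largest to the smallest bound diverge, and obtain four results.

First, the worst-case length must be inflated by a factor of order $(\log\log K)^{r/2}$. We find the exact constant and the second-order term, and give CIs that attain both.

Second, the near-efficiency of linear estimators does not survive. The best fixed-length CIs with affine centers are longer than necessary by the factor $2r^r(1-r)^{1-r}$, which is $1.21$ when $r=4/5$. Adding the worst-case bias to a snooping-adjusted CI loses at least a factor of two. The loss is unbounded if the RMSE optimal bandwidth is kept.

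Third, the penalty can be made to depend on the actual smoothness of $f$, rather than on the reader's bound. When $f$ is much smoother than the bound, the expected cost stays bounded as $K\to\infty$. For 95% CIs and $r=4/5$, it is at most 11.5% in the limit.

Fourth, the cost becomes polynomial when several bounds are chosen. Suppose that an effect is pooled over $G$ sites with the same design, with $G$ at most a small power of $K$, and that the reader selects a bound for each site. The minimax inflation then has exact order $(\log\log K+\sqrt{G\log\log K})^{r/2}$. For $r=4/5$, this grows at least like $G^{1/5}$.

The closest earlier work is Armstrong and Kolesár (2018b), who derive critical values that are uniform over bandwidths for a given kernel estimator. We optimize over all procedures and account for bias. Iterated logarithms are known to be necessary in adaptive testing (Spokoiny, 1996), including testing at a point (Armstrong, 2015). That work anticipates the order in our first result, though not the constants for CIs. Donoho (1988) and Davies, Kovac and Meise (2009) use one confidence region for a function to make statements under many restrictions, and Berk et al. (2013) treat selection through simultaneous inference.

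Our proofs borrow several ideas. The scalar lower bounds adapt the converse for the Gaussian channel in Polyanskiy, Poor and Verdú (2011). Our CIs intersect intervals across scales, following Lepski (1990) and Goldenshluger and Nemirovski (1997), with scale-dependent critical values as in Dümbgen and Spokoiny (2001). For many sites, we use sparse mixtures and thresholding, as Cai and Low (2004) and Collier, Comminges and Tsybakov (2017) do for sums of sparse vectors. A similar combination of dimension and iterated logarithm arises in change point detection (Liu, Gao and Samworth, 2021).

Section 2 states the general results, and Section 3 applies them to regression. Section 4 discusses other approaches. Proofs are in the appendices.

## 2 General results

We observe
$$
Y=\mu(f)+\xi,\qquad \xi\sim N(0,I_n),
$$
where $f$ belongs to a vector space and the maps $\mu$ and $T$ are linear. Write $\|f\|$ for the Euclidean norm of $\mu(f)$. Smoothness is measured by a seminorm $\rho$, and $\mathcal F(M)=\{f:\rho(f)\le M\}$. Throughout, $\alpha\in(0,1/2)$ is fixed and $z_\pi=\Phi^{-1}(\pi)$.

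A researcher reports a CI $\mathcal C(M)$ for every $M\in\mathcal M=[\underline M,\overline M]$, where $\underline M>0$. Its length is $|\mathcal C(M)|$, which is zero if the CI is empty. We call the family *simultaneously honest* if
$$
P_f\big(T(f)\in\mathcal C(M)\text{ for all }M\in\mathcal M\text{ with }M\ge\rho(f)\big)\ge1-\alpha
\quad\text{for all }f\in\mathcal F(\overline M).
\tag{1}
$$
For any data-dependent $\hat M\in\mathcal M$, this gives
$$
P_f\big(\rho(f)\le\hat M,\ T(f)\notin\mathcal C(\hat M)\big)\le\alpha .
$$
Apart from measurability, (1) is also necessary for this guarantee, since a reader may search for a bound whose CI excludes a given number. Condition (1) does not promise that the selected bound is correct.

Define the modulus of continuity
$$
\omega(M,d)=\sup\{T(f):\rho(f)\le M,\ \|f\|\le d\},
$$
and assume that it is finite and positive for $M,d>0$. It equals half the modulus of Donoho (1994) evaluated at $2d$. It is concave, nondecreasing, and homogeneous of degree one.

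The estimator $w'Y$ has standard deviation $\|w\|$. Its worst-case bias over $\mathcal F(M)$ is $Mb(w)$, where $b(w)=\sup_{\rho(f)\le1}|w'\mu(f)-T(f)|$. A standard duality, proved in Appendix A.1, gives
$$
\omega(M,d)=\min_w\{Mb(w)+d\|w\|\}.
\tag{2}
$$
We call a minimizer *optimal at* $(M,d)$. For a single bound fixed in advance, the shortest honest CIs have length of order $\omega(M,1)$ (Donoho, 1994).

Our first result applies to any design. Let $\ell$ be continuous and strictly increasing on $\mathcal M$, with $\ell(M)\ge\omega(M,1)$. Define $M_1<\dots<M_J=\overline M$ by $\ell(M_j)=2^{j-J}\ell(\overline M)$, with $J$ as large as possible. Put
$$
d_j=\inf\{d>0:\omega(M_j,d)\ge3\ell(M_j)\},\qquad\inf\emptyset=\infty .
$$

**Theorem 2.1.**

(i) *If a simultaneously honest family has $|\mathcal C(M)|\le\ell(M)$ for all $M$ and $Y$, then*
$$
\sum_{j=1}^J\Phi(z_{1-\alpha}-d_j)\le1 .
\tag{3}
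$$

(ii) *If (3) holds, some simultaneously honest family has $|\mathcal C(M)|\le12\sqrt{1+2\log(2/\alpha)}\,\ell(M)$ for all $M$ and $Y$.*

Inequality (3) acts as a budget constraint: short CIs at some bounds leave less room for short CIs at others. For exact constants, we consider a sequence of problems indexed by $n$, and write
$$
K=\overline M/\underline M,\qquad \tau=\sqrt{2\log\log K}.
$$
The next condition plays the role of AK's renormalization condition. Section 3 verifies it for regression.

**Assumption 2.1.** *$K\to\infty$. For some fixed $r\in(0,1)$ and some $\kappa=\kappa_n>0$, the function $W(M,d)=\kappa M^{1-r}d^r$ satisfies*
$$
\omega(M,d)=W(M,d)\{1+o(1/\tau)\},
$$
*uniformly over $M/d\in[\tau^{-a}\underline M,\tau^a\overline M]$, for each fixed $a>0$.*

We say that a statement holds *for most $M$* if the exceptional subset of $\mathcal M$ has outer measure $o(\log K)$ under $dM/M$. The exceptions then fill a vanishing share of the range on a logarithmic scale. A family is *nested* if $\mathcal C(M)$ increases with $M$. All $o(1)$ terms below are uniform in $M$, $f$ and $Y$.

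**Theorem 2.2.** *Suppose that Assumption 2.1 holds.*

(i) *Fix $\varepsilon>0$ and $\beta\in[0,1-\alpha)$, and let $1\le q=q_n\le\tau^a$ for some fixed $a$. For any sequence of simultaneously honest families, and for most $M$,*
$$
\sup_{f\in\mathcal F(M/q)}P_f\Big(|\mathcal C(M)|>W\big(M/q,\ \tau+z_{1-\alpha-\beta}-\varepsilon\big)\Big)>\beta .
$$

(ii) *For all large $n$, there is a nested, simultaneously honest family such that, for all $M$ and $Y$,*
$$
|\mathcal C(M)|\le W\big(M,\ \tau+z_{1-\alpha}+o(1)\big).
$$

With $q=1$ and $\beta=0$, the two parts match to second order. Taking $\beta$ near $1-\alpha$ shows that, for each $\varepsilon>0$ and most $M$,
$$
\sup_{f\in\mathcal F(M/q)}E_f|\mathcal C(M)|\ge(1-\alpha-\varepsilon)W(M/q,\tau).
\tag{4}
$$
Variable length can therefore improve on the worst case by at most the factor $1-\alpha$.

The CIs in part (ii) collect the parameter values that are compatible with some bound no larger than $M$. Each candidate bound is tested with an ordinary critical value at its own scale. The large critical value $\tau$ is used only at much finer scales, where that candidate's bias is negligible. When a smooth and a rough candidate are compared, the bias and the large critical value thus each enter once.

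These CIs can be enlarged to have exactly fixed length, but their centers are nonlinear. Call a family *affine* if $\mathcal C(M)=[a_M+w_M'Y\pm\chi(M)]$ with $a_M$, $w_M$ and $\chi(M)$ nonrandom. Let $\psi=r^r(1-r)^{1-r}$.

**Theorem 2.3.** *Suppose that Assumption 2.1 holds.*

(i) *For each $\varepsilon>0$, any sequence of simultaneously honest affine families has $\chi(M)>(\psi-\varepsilon)W(M,\tau)$ for most $M$.*

(ii) *For all large $n$, some simultaneously honest affine family has $\chi(M)=(\psi+o(1))W(M,\tau)$ for all $M$.*

The limiting efficiency of affine families is therefore $1/(2\psi)$. It is below one unless $r=1/2$.

Next, consider performance at particular functions. Let $\operatorname{cv}_{1-\alpha}(t)$ be the $1-\alpha$ quantile of $|N(t,1)|$, and set
$$
t=\sqrt{1/r-1},\qquad c_0=\operatorname{cv}_{1-\alpha}(t),\qquad L(M)=2c_0\,r\,t^{1-r}W(M,1).
$$
Weights optimal at $(M,1/t)$ have limiting bias-sd ratio $t$, which is AK's RMSE optimal ratio. To first order, $L(M)$ is the length of AK's unadjusted CI with these weights. For $Z\sim N(0,1)$, define
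$$
\nu=\sqrt{\frac{2-r}{1-r}},\qquad \gamma=\frac{E(\nu Z-c_0)_+}{c_0}.
$$

**Theorem 2.4.** *Suppose that Assumption 2.1 holds. For all large $n$, there is a nested, simultaneously honest family with $|\mathcal C(M)|\le(1+o(1))W(M,\tau)$ for all $M$ and $Y$, and with*
$$
E_f|\mathcal C(M)|\le(1+\gamma+o(1))L(M)+(1+o(1))W(\rho(f),\tau)
\tag{5}
$$
*for all $M\in\mathcal M$ and $f\in\mathcal F(M)$.*

The second term in (5) is negligible when $\rho(f)/M=o(\tau^{-r/(1-r)})$. When it dominates, (4) shows that it is sharp up to the factor $1-\alpha$. Table 1 gives the constants for common rates.

**Table 1.** Limiting constants for 95% CIs. The last two columns are rounded up.

| $r$ | $c_0$ | Efficiency of affine families, $1/(2\psi)$ | $\gamma$ |
|---|---|---|---|
| 2/3 | 2.362 | 0.945 | 0.050 |
| 4/5 | 2.181 | 0.825 | 0.115 |
| 6/7 | 2.113 | 0.754 | 0.177 |

Finally, suppose that we observe $G=G_n$ independent samples $Y_g=\mu(f_g)+\xi_g$, with common $\mu$, $T$ and $\rho$. The parameter is $\sum_gT(f_g)$; dividing by $G$ gives the average. CIs are now indexed by $\mathbf M=(M_1,\dots,M_G)\in\mathcal M^G$. Simultaneous honesty means joint coverage at all $\mathbf M$ with $M_g\ge\rho(f_g)$ for every $g$. Put
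$$
s=\frac2{2-r},\qquad W_G(\mathbf M)=\Big(\sum_{g=1}^GW(M_g,1)^s\Big)^{1/s},\qquad D=\tau^2+\tau\sqrt G .
$$
Under the conditions below, $W_G(\mathbf M)$ is asymptotic to the modulus of the pooled problem at $d=1$ (see Appendix A.6). It thus gives the order of the optimal length when $\mathbf M$ is fixed in advance.

**Theorem 2.5.** *Suppose that $1\le G\le K^{(1-r)/2}$, and that Assumption 2.1 holds with the upper end of the range for $M/d$ multiplied by $G^{1/(1-r)}$. There are constants $c,C>0$, depending only on $r$ and $\alpha$, such that the following hold for all large $n$.*

(i) *For every simultaneously honest family, there exist $\mathbf M$ and functions $f_g\in\mathcal F(M_g)$ under which $E|\mathcal C(\mathbf M)|\ge cD^{r/2}W_G(\mathbf M)$.*

(ii) *Some simultaneously honest family has $|\mathcal C(\mathbf M)|\le CD^{r/2}W_G(\mathbf M)$ for all $\mathbf M$ and all data.*

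For large $G$, the lower bound comes from functions that are curved at about $\tau\sqrt G$ sites. The data cannot reveal whether such sites exist, but a reader may happen to name them correctly.

## 3 Applications

### 3.1 Setup

Let $y_i=f(x_i)+u_i$, with nonrandom $x_i\in[-1,1]$ and independent errors $u_i\sim N(0,\sigma^2(x_i))$ of known variance. Dividing $y_i$ by $\sigma(x_i)$ gives the model of Section 2. Fix an integer $p\ge1$.

For **inference at a point**, $T(f)=f(0)$ and $\rho(f)$ is the Lipschitz constant of $f^{(p-1)}$. For a boundary point, the domain is $[0,1]$.

For **sharp RD**, $T(f)=f(0+)-f(0-)$, with $f(0)=f(0+)$. Here $\rho(f)$ is the larger of the Lipschitz constants of $f^{(p-1)}$ on the two sides of zero.

Let $\Lambda_n$ be the measure that puts mass $\sigma^{-2}(x_i)$ at each $x_i$.

**Assumption 3.1.** *For constants $A$ and $\lambda_+>0$, and all $x\in(0,1]$,*
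$$
|\Lambda_n([0,x])-n\lambda_+x|\le A\{nx^2+(1+nx)^{1/2}\log n\}.
$$
*Unless zero is a boundary point, the same holds for $[-x,0)$ with a constant $\lambda_->0$.*

For example, this holds for an equally spaced design if $\sigma^2$ is Lipschitz and bounded away from zero on each side of the origin.

### 3.2 Theoretical results

**Theorem 3.1.** *Suppose that Assumption 3.1 holds, that $K\to\infty$, and that $n^{-1/2+\varepsilon}\le\underline M\le\overline M\le n^{p-\varepsilon}$ for some $\varepsilon>0$. Then Assumption 2.1 holds in each problem above, with $r=2p/(2p+1)$ and $\kappa=\kappa_0n^{-r/2}$ for a constant $\kappa_0\in(0,\infty)$. It holds on the extended range of Theorem 2.5 if also $G^{2p+1}\overline M\le n^{p-\varepsilon}$.*

Take $p=2$, and let $K$ be a power of $n$. The shortest fixed length that survives sensitivity analysis is then asymptotic to
$$
\kappa_0M^{1/5}\Big(\frac{2\log\log n}{n}\Big)^{2/5}.
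$$
For an RD effect averaged over $G\ge\log\log n$ sites, with $G$ as in Theorems 2.5 and 3.1, the minimax inflation has order $(G\log\log n)^{1/5}$.

### 3.3 Practical implementation

The limits in Theorems 2.2 and 2.3 are approached very slowly. For $r=4/5$ and $\alpha=0.05$, the quantity $W(M,\tau+z_{1-\alpha})$ exceeds $L(M)$ only when $K$ is above about $10^7$. These theorems rank procedures in the limit. Their formulas should not be used as lengths for a small range of bounds.

One ingredient of Theorem 2.4 is valid for every $n$ and $K$. Start with CIs that are honest for each bound separately, and report at $M$ the convex hull of all those with bounds at most $M$. This running union satisfies (1), because only the CI at $\max\{\rho(f),\underline M\}$ needs to cover. The reasoning is that of testing hypotheses in order (Rosenbaum, 2008).

The constant $\gamma$ bounds the limiting cost of this union, taken over a suitable grid, when $\rho(f)=0$. For curved functions, CIs at small bounds can be badly biased, so Theorem 2.4 first trims them using the family of Theorem 2.2.

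## 4 Comparison with other approaches

We maintain Assumption 2.1 in this section.

**No adjustment.** The proof of Theorem 2.2(i) works for any $\alpha\in(0,1)$. Hence the worst-case simultaneous coverage of CIs of length $O(L(M))$ tends to zero.

**Bandwidth snooping.** The critical value of Armstrong and Kolesár (2018b) grows like the square root of twice the iterated logarithm of the bandwidth ratio. Here that ratio is a power of $K$, so consider a critical value $c=(1+o(1))\tau$. Adding the worst-case bias gives the length
$$
2\{Mb(w)+c\|w\|\}\ge2\omega(M,c)=(2+o(1))W(M,\tau).
$$
The limiting efficiency is thus at most one half. With RMSE optimal weights, the length has order $\tau W(M,1)$, so the efficiency tends to zero at the rate $\tau^{r-1}$.

**Other critical values.** Adding the two terms is wasteful, because a given $f$ can have nearly maximal bias only at bounds close to $\rho(f)$. The CIs in Theorem 2.3(ii) use $\max\{Mb(w),\tau\|w\|\}$, and oversmooth until the two terms agree. By Theorem 2.3(i), no other nonrandom choice of kernel, bandwidth, linear bias correction or critical value improves on this to first order.

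## Appendix A: Proofs of the results in Section 2

We write $C$ for constants that do not depend on $n$, $M$ or $f$. Asymptotic inequalities are asserted for large $n$. We often use $\log K=e^{\tau^2/2}$ and $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

### A.1 Preliminaries

*Duality.* Clearly $\omega(M,d)\le Mb(w)+d\|w\|$ for every $w$. On the subspace of pairs $(f,y)$ with $y=\mu(f)$, the functional $T(f)$ is dominated by the seminorm $\omega(M,d)\max\{\rho(f)/M,\|y\|/d\}$. By the Hahn–Banach theorem, it has an extension $T_1(f)+w'y$ to all pairs, with the same bound. Then $T_1=T-w'\mu$, and maximizing over $\rho(f)\le M$ and $\|y\|\le d$ gives (2).

**Lemma A.1.** *Under Assumption 2.1, weights $w$ optimal at $(M,d)$ satisfy*
$$
Mb(w)=(1-r+o(1))W(M,d),\qquad d\|w\|=(r+o(1))W(M,d),
$$
*uniformly over the ranges in that assumption.*

*Proof.* For fixed $x>0$, (2) gives
$$
(x-1)d\|w\|\ge\omega(M,xd)-\omega(M,d)=(x^r-1+o(1))W(M,d).
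$$
Letting $x$ approach one from both sides gives the second claim. The first follows from (2). ∎

**Lemma A.2.**

(a) *If $A_1,\dots,A_J$ are disjoint events with $P_{f_j}(A_j)\ge\pi\in(0,1)$, then $\sum_j\Phi(z_\pi-\|f_j\|)\le1$.*

(b) *Let $\mathcal C$ be simultaneously honest, let $M_1<\dots<M_J$ lie in $\mathcal M$, and let $f_j\in\mathcal F(M_j)$. Suppose that $|T(f_j)-T(f_i)|>\ell_j$ for $i<j$, and that $P_{f_j}(|\mathcal C(M_j)|>\ell_j)\le\beta<1-\alpha$. Then $\sum_j\Phi(z_{1-\alpha-\beta}-\|f_j\|)\le1$.*

*Proof.* The Neyman–Pearson lemma gives $P_0(A_j)\ge\Phi(z_\pi-\|f_j\|)$. Summing proves (a). For (b), take
$$
A_j=\{T(f_j)\in\mathcal C(M_k)\text{ for all }k\ge j\}\cap\{|\mathcal C(M_j)|\le\ell_j\}.
$$
Then $P_{f_j}(A_j)\ge1-\alpha-\beta$. On $A_i\cap A_j$ with $i<j$, an interval of length at most $\ell_j$ would contain both $T(f_i)$ and $T(f_j)$. The events are therefore disjoint, and (a) applies. ∎

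Call a set of bounds *separated* if consecutive elements have ratio at least $Q=\tau^{2/(1-r)}$.

**Lemma A.3.** *Let $K\to\infty$ and fix $\varepsilon>0$. If every separated subset of $\mathcal E\subset\mathcal M$ has at most $1/\Phi(\varepsilon-\tau)$ elements, then $\mathcal E$ has outer measure $o(\log K)$ under $dM/M$.*

*Proof.* Every point of $\mathcal E$ is within a factor $Q$ of a maximal separated subset. The measure is therefore at most
$$
\frac{2\log Q}{\Phi(\varepsilon-\tau)}\le C\tau(\log\tau)e^{-\varepsilon\tau}\log K .\qquad∎
$$

### A.2 Proof of Theorem 2.1

Write $\ell_j=\ell(M_j)$. Since $\omega(M,d)\le\max\{1,d\}\,\omega(M,1)$, we have $d_j\ge3$. If $d_j<\infty$, continuity gives $\omega(M_j,d_j)=3\ell_j$.

(i) Indices with $d_j=\infty$ contribute nothing to (3). For the others, choose $f_j\in\mathcal F(M_j)$ with $\|f_j\|\le d_j$ and $T(f_j)=5\ell_j/2$. Then $T(f_j)-T(f_i)\ge5\ell_j/4$ for $i<j$. Apply Lemma A.2(b) with $\beta=0$.

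(ii) Let $\lambda=\sqrt{1+2\log(2/\alpha)}$. If $d_j<\infty$, take $w_j$ optimal at $(M_j,\lambda d_j)$, and put $I_j=[w_j'Y\pm\omega(M_j,\lambda d_j)]$. If $d_j=\infty$, put $I_j=[-3\ell_j,3\ell_j]$, which contains $T(f)$ for every $f\in\mathcal F(M_j)$. In both cases $|I_j|\le6\lambda\ell_j$.

The function $e^{x^2/2}\Phi(-x)$ is decreasing. So for $f\in\mathcal F(M_j)$, the interval $I_j$ misses $T(f)$ with probability at most
$$
2\Phi(-\lambda d_j)\le2e^{-(\lambda^2-1)/2}\Phi(-d_j)\le\alpha\Phi(z_{1-\alpha}-d_j).
$$
By (3), these probabilities sum to at most $\alpha$. Let $\mathcal C(M)=I_j$ for the smallest $j$ with $M_j\ge M$, and note that $\ell_j\le2\ell(M)$. ∎

### A.3 Proof of Theorem 2.2

(i) Let $M_1<\dots<M_J$ be a separated set of bounds at which the claim fails. Put $d=\tau+z_{1-\alpha-\beta}-\varepsilon/2$. Choose $f_j\in\mathcal F(M_j/q)$ with $\|f_j\|\le d$ and $T(f_j)=W(M_j/q,d)\{1+o(1/\tau)\}$.

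For $i<j$, separation gives $T(f_i)\le2\tau^{-2}W(M_j/q,d)$. Hence
$$
T(f_j)-T(f_i)\ge W(M_j/q,d)\{1-o(1/\tau)\}>W(M_j/q,d-\varepsilon/2).
$$
Lemma A.2(b) yields $J\Phi(\varepsilon/2-\tau)\le1$, and Lemma A.3 gives the result.

(ii) *Construction.* Let $M_j=\underline Me^{j/\tau^2}$ for $j\ge0$, and let $j(M)$ be the smallest $j\ge0$ with $M_j\ge M$. Put $J=j(\overline M)$, $R=4^{1/r}$ and $m=\lceil\tau^2\log R\rceil$. For $k\le J+m$, take $w_k$ optimal at $(M_k,\tau)$. Define
$$
c_{jk}=\begin{cases}
z_{1-\alpha}+\tau^{-1/2},&k=j,\\
\sqrt\tau,&M_j<M_k\le\tau^3M_j,\\
\tau+\tau^{-1/2},&M_k>\tau^3M_j,
\end{cases}
$$
and set
$$
I_j=\bigcap_{k=j}^{J+m}\big[w_k'Y\pm\{M_jb(w_k)+c_{jk}\|w_k\|\}\big],\qquad
\mathcal C(M)=\operatorname{conv}\bigcup_{j\le j(M)}I_j .
\tag{6}
$$
This family is nested.

*Coverage.* It suffices to show that $P_f(T(f)\notin I_j)\le\alpha$ for $f\in\mathcal F(M_j)$, since we may then take $j=j(\rho(f))$.

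By Lemma A.1, $t_j=M_jb(w_j)/\|w_j\|$ is of order $\tau$. The bias has only one sign, so the interval with $k=j$ fails with probability at most
$$
\Phi(-c_{jj})+\Phi(-c_{jj}-t_j)\le\alpha-\tau^{-1/2}/C .
$$
At most $3\tau^2\log\tau$ indices $k$ use the second critical value, and at most $2\tau^2\log K$ use the third. Their total failure probability is at most
$$
3\tau^2(\log\tau)e^{-\tau/2}+2\tau^2e^{-\sqrt\tau}=o(\tau^{-1/2}).
$$

*Length.* Let $\theta\in I_i$ and $\theta'\in I_j$, with $i\le j\le j(M)$.

If $M_i\le\tau^{-2}M_j$, use the index $k=j$ in both intersections. By Assumption 2.1 and Lemma A.1,
$$
\begin{aligned}
|\theta-\theta'|&\le(1+\tau^{-2})M_jb(w_j)+(\tau+z_{1-\alpha}+2\tau^{-1/2})\|w_j\|\\
&=W(M_j,\tau)\Big\{1+\frac{rz_{1-\alpha}+o(1)}\tau\Big\}
=W(M_j,\tau+z_{1-\alpha}+o(1)).
\end{aligned}
$$

Otherwise, use $k=j+m$. Then $M_k/M_j\to R$ and $c_{ik}=c_{jk}=\sqrt\tau$. Therefore
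$$
|\theta-\theta'|\le\Big(\frac{2M_j}{M_k}+\frac2{\sqrt\tau}\Big)\omega(M_k,\tau)=\big(\tfrac12+o(1)\big)W(M_j,\tau).
$$
Since $M_j\le Me^{1/\tau^2}$, the length bound follows. ∎

### A.4 Proof of Theorem 2.3

Let $u=r/(1-r)$, so that $u^r=(1+u)\psi$.

(i) Coverage exceeds one half, so $|a_M+w_M'\mu(f)-T(f)|\le\chi(M)$ on $\mathcal F(M)$. Applying this to $f$ and $-f$ gives $Mb(w_M)\le\chi(M)$.

Let $M_1<\dots<M_J$ be a separated set at which the claim fails. Write $W_j=W(M_j,\tau)$ and $\chi_j=\chi(M_j)$, and let $\hat T_j$ be the center of $\mathcal C(M_j)$. The events
$$
A_j=\{|\hat T_j|>\chi_j+\varepsilon W_j\}\cap\{|\hat T_k|\le\chi_k+\varepsilon W_k\text{ for all }k>j\}
$$
are disjoint.

Choose $f_j\in\mathcal F(M_j)$ with $\|f_j\|\le u(\tau-\sqrt\tau)$ and $T(f_j)=(u^r+o(1))W_j$. Put $g_j=\pm f_j/u$, with the sign chosen so that $a_{M_j}w_{M_j}'\mu(g_j)\ge0$. Since $\chi_j\le(\psi-\varepsilon)W_j$,
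$$
|E_{g_j}\hat T_j|-\chi_j\ge\frac{T(f_j)-(1+u)\chi_j}u\ge\frac{(1+u)\varepsilon+o(1)}uW_j>\varepsilon W_j .
$$
The first event in $A_j$ thus has probability at least $1/2$ under $g_j$.

For $k>j$, separation gives $g_j\in\mathcal F(M_k)$ and $|T(g_j)|\le\varepsilon W_k$. By (1), the second event has probability at least $1-\alpha$. Lemma A.2(a) now gives
$$
J\Phi(z_{1/2-\alpha}-\tau+\sqrt\tau)\le1,
$$
and Lemma A.3 applies.

(ii) Use the grid of Appendix A.3, but take $w_k$ optimal at $(M_k,u\tau)$. By Lemma A.1, both $M_kb(w_k)$ and $\tau\|w_k\|$ equal $(\psi+o(1))W(M_k,\tau)$. With $\delta=\tau^{-1/2}$, put
$$
\chi_k=(1+2\delta)\max\{M_kb(w_k),\tau\|w_k\|\},\qquad\mathcal C(M)=[w_{j(M)}'Y\pm\chi_{j(M)}].
$$

Let $j=j(\rho(f))$ and $k\ge j$. The margin $\chi_k-M_jb(w_k)$ is always at least $2\delta\tau\|w_k\|$. It is at least $(1+\delta)\tau\|w_k\|$ when $M_j\le\delta M_k$. The probability that any of these intervals fails is therefore at most
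$$
(1+\tau^2\log\tau)e^{-2\tau}+2\tau^2(\log K)e^{-(\tau+\sqrt\tau)^2/2}\to0 .\qquad∎
$$

### A.5 Proof of Theorem 2.4

*Construction.* Fix $\eta\in(0,\alpha)$ and $\lambda>1$ close to one. Let $\mathcal C^\eta$ be the family (6) with $\eta$ in place of $\alpha$. Put $m_l=\underline M\lambda^l$, and let $l(M)$ be the smallest $l\ge0$ with $m_l\ge M$. Take $v_l$ optimal at $(m_l,1/t)$, and define
$$
\chi_l=\|v_l\|\operatorname{cv}_{1-\alpha+\eta}\big(m_lb(v_l)/\|v_l\|\big),\qquad
H_l=[v_l'Y\pm\chi_l]\cap\mathcal C^\eta(\min\{m_l,\overline M\}).
$$
Let $\mathcal C(M)=\operatorname{conv}\bigcup_{l\le l(M)}H_l$.

The set $H_{l(\rho(f))}$ misses $T(f)$ with probability at most $(\alpha-\eta)+\eta$, which gives (1). Since $\mathcal C^\eta$ is nested, $|\mathcal C(M)|\le(\lambda^{1-r}+o(1))W(M,\tau)$.

*Step 1: neighboring weights are close.* Put $\varsigma(m)=rtW(m,1/t)$, $\varsigma_l=\varsigma(m_l)$ and $c_\eta=\operatorname{cv}_{1-\alpha+\eta}(t)$. Lemma A.1 gives $\|v_l\|=(1+o(1))\varsigma_l$ and $\chi_l=(c_\eta+o(1))\varsigma_l$.

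Let $\bar v=(v_{l-1}+v_l)/2$, and define $m$ by $m^{-r}=(m_{l-1}^{-r}+m_l^{-r})/2$. Convexity of $b$ and Lemma A.1 give $mb(\bar v)\le(1-r+o(1))W(m,1/t)$. By (2), it follows that $\|\bar v\|\ge(1+o(1))\varsigma(m)$. The parallelogram identity then yields
$$
\|v_l-v_{l-1}\|\le(\nu_\lambda+o(1))(\varsigma_l-\varsigma_{l-1}),
$$
where
$$
\nu_\lambda^2=\frac{2+2\lambda^{2-2r}-4\{(1+\lambda^{-r})/2\}^{-2(1-r)/r}}{(\lambda^{1-r}-1)^2}.
$$

Write $\lambda^{-r}=1-x$ and $a=2(1-r)/r$. The numerator is $a(a+1)x^2/2+O(x^3)$, and the denominator is $a^2x^2/4+O(x^3)$. Hence $\nu_\lambda^2\to2(a+1)/a=\nu^2$ as $\lambda\downarrow1$. In particular, we may assume that $\nu_\lambda\ge1$.

*Step 2: the running maximum.* Let $X_l=v_l'\xi+\chi_l$, and set $X_{-1}=\varsigma_{-1}=0$. Then
$$
U:=\max_{-1\le l\le l(M)}X_l\le X_{l(M)}+\sum_{l=0}^{l(M)}(X_{l-1}-X_l)_+ .
$$
By Step 1, the $l$th summand has mean at most
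$$
\{E(\nu_\lambda Z-c_\eta)_++o(1)\}(\varsigma_l-\varsigma_{l-1}).
$$
For $l=0$, this uses $\nu_\lambda\ge1$. The sum telescopes, so
$$
EU\le\{c_\eta+E(\nu_\lambda Z-c_\eta)_++o(1)\}\lambda^{1-r}\varsigma(M).
\tag{7}
$$
Define $V$ in the same way with $-\xi$ in place of $\xi$. It obeys the same bound.

*Step 3: correct bounds.* Fix $f\in\mathcal F(M)$, and let $\theta=T(f)$. If $m_l\ge\rho(f)$, the absolute bias of $v_l'Y$ is at most
$$
2\rho(f)W(m_l,1/t)/m_l\le2W(\rho(f),1/t)=:B .
$$
All such $H_l$ with $l\le l(M)$ lie in $[\theta-V-B,\theta+U+B]$. Moreover, $B=o(1)W(\rho(f),\tau)$.

*Step 4: incorrect bounds.* If some $m_l<\rho(f)$, then $\rho(f)\in\mathcal M$, and all such $H_l$ lie in $\mathcal C^\eta(\rho(f))$. Let $S$ be the convex hull of this set and $\theta$. If there is no such $l$, put $S=\{\theta\}$.

In the first case, $\theta\in\mathcal C^\eta(\rho(f))$ with probability at least $1-\eta$. On that event, $|S|\le(1+o(1))W(\rho(f),\tau)$. For the complementary event, let $j=j(\rho(f))$ in (6). Every $I_i$ with $i\le j$ lies within $(1+o(1))W(\rho(f),\tau)$ of $w_j'Y$. So we always have
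$$
|S|\le4W(\rho(f),\tau)+|w_j'\xi|.
$$
Since $\|w_j\|\le2W(\rho(f),\tau)/\tau$, we obtain $E_f|S|\le(1+4\eta+o(1))W(\rho(f),\tau)$.

Both $S$ and the interval in Step 3 contain $\theta$. Therefore $|\mathcal C(M)|\le U+V+2B+|S|$. Now use (7) and $L(M)=2c_0\varsigma(M)$. Letting $\eta\downarrow0$ and $\lambda\downarrow1$ sufficiently slowly with $n$ proves both length bounds. ∎

### A.6 Proof of Theorem 2.5

Write $a_g=W(M_g,1)$. We use $1-1/s=r/2$ and $1<s<1/(1-r)$.

*The benchmark.* Let $d_g=(a_g/W_G(\mathbf M))^{s/2}$. Then
$$
\sum_gd_g^2=1,\qquad \underline M\le M_g/d_g\le\sqrt G\,\overline M,\qquad W(M_g,d_g)=d_g^2W_G(\mathbf M).
$$
The pooled modulus at $d=1$ is at least $\sum_g\omega(M_g,d_g)$. It is at most $\sum_gM_gb(w_g)+(\sum_g\|w_g\|^2)^{1/2}$, where $w_g$ is optimal at $(M_g,d_g)$. By the scaling assumption and Lemma A.1, both quantities equal $(1+o(1))W_G(\mathbf M)$.

(i) If $G\ge\tau^2$, let $k=\lfloor\tau\sqrt G/3\rfloor$ and $\delta=1$. Otherwise, let $k=1$ and $\delta=\tau/2$. In both cases, $k\le G$ and $k\delta^2\ge D/8$.

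Take all bounds of the form $m_j=\sqrt K\,\underline M\tau^{3(j-1)/(1-r)}$, $j\ge1$, that lie in $\mathcal M$. Their number $J$ is at least $e^{\tau^2/2}/(C\log\tau)$. Let $w_j$ be optimal at $(m_j,\delta)$. Choose $\phi_j\in\mathcal F(m_j)$ with $\|\phi_j\|\le\delta$ and
$$
T(\phi_j)\ge\omega(m_j,\delta)-\tau^{-6}\delta\|w_j\|.
$$
Then $w_j'\mu(\phi_j)\ge(1-\tau^{-6})\delta\|w_j\|$, so
$$
\big\|\mu(\phi_j)-\delta w_j/\|w_j\|\big\|\le\sqrt2\,\delta\tau^{-3}.
$$
For $i<j$, Lemma A.1 gives
$$
|w_j'\mu(\phi_i)|\le T(\phi_i)+m_ib(w_j)\le C\tau^{-3}\delta\|w_j\|.
$$
Together, these bounds imply
$$
|\mu(\phi_i)'\mu(\phi_j)|\le C\delta^2\tau^{-3}\qquad(i\ne j).
\tag{8}
$$

Draw $j$ uniformly, and independently draw a uniform set $S$ of $k$ sites. Put $(f_g,M_g)=(\phi_j,m_j)$ on $S$, and $(f_g,M_g)=(0,\underline M)$ elsewhere. Under $P_0$, the likelihood ratio of this mixture has second moment
$$
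E\exp\{|S\cap S'|\,\mu(\phi_j)'\mu(\phi_{j'})\},
$$
where $(j',S')$ is an independent copy of $(j,S)$.

Sampling with replacement dominates sampling without replacement for convex functions of the sum (Hoeffding, 1963, Theorem 4). Hence $Ee^{x|S\cap S'|}\le\exp\{k^2(e^x-1)/G\}$ for $x\ge0$. Use this bound when $G\ge\tau^2$, and $|S\cap S'|\le1$ otherwise. By (8), the second moment is at most
$$
J^{-1}e^{\tau^2/4}+e^{C/\tau}\to1.
$$
The total variation distance between the mixture and $P_0$ thus tends to zero.

Under $P_0$, all reported CIs contain zero with probability at least $1-\alpha$. So for some $(j,S)$, this event has probability at least $1-\alpha-o(1)$. Under that $(j,S)$, the interval $\mathcal C(\mathbf M)$ contains both $0$ and $kT(\phi_j)$ with probability at least $1-2\alpha-o(1)$.

Finally, $G\le K^{(1-r)/2}$ implies $W_G(\mathbf M)\le(2k)^{1/s}W(m_j,1)$. Hence
$$
kT(\phi_j)\ge\tfrac12k\delta^rW(m_j,1)\ge\tfrac14(k\delta^2)^{r/2}W_G(\mathbf M),
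$$
which proves (i).

(ii) *Construction.* For integers $i$, now define $m_i$ by $W(m_i,1)=2^i$, and take $v_i$ optimal at $(m_i,1)$. Let $I$ be the smallest integer with $2^I\ge\sqrt G\,W(\overline M,1)$. Given $\mathbf M$, choose $j$ with
$$
2^j\le W_G(\mathbf M)D^{-1/s}<2^{j+1}.
\tag{9}
$$
Then $W(\underline M,1)/(4\tau^2)\le2^j\le2^I$. Only $O(\log K)$ values of $j$ can occur, and the scaling assumption applies at $(m_i,1)$ for $j\le i\le I$. For these $i$,
$$
\|v_i\|\le2^{i+1},\qquad M_gb(v_i)\le2^{i+1}(a_g/2^i)^{1/(1-r)}.
\tag{10}
$$

Let $\mathsf S(x;\lambda)=\operatorname{sign}(x)(|x|-\lambda)_+$ denote soft thresholding, and put $\lambda_{ij}=3\cdot4^i/2^j$. Define
$$
\hat T_j=\sum_{g=1}^G\Big\{v_j'Y_g+\sum_{i=j+1}^I\mathsf S\big((v_i-v_{i-1})'Y_g;\lambda_{ij}\big)\Big\}.
$$
This estimator depends on $\mathbf M$ only through $j$. Let $N_{gj}$ be the expression in braces with $\xi_g$ in place of $Y_g$.

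*Approximation error.* The map $x\mapsto x-\mathsf S(x;\lambda)$ is 1-Lipschitz and bounded by $\lambda$. Therefore
$$
|\mathsf S(\theta+x;\lambda)-\theta-\mathsf S(x;\lambda)|\le\min\{|\theta|,2\lambda\}.
$$
Suppose that $\rho(f_g)\le M_g$ for all $g$, and put $x_g=a_g/2^j$. The means of the differences telescope. By (10), the contribution of site $g$ to $\hat T_j$ differs from $T(f_g)+N_{gj}$ by at most
$$
M_gb(v_I)+C2^j\sum_{u\in\{2,4,8,\dots\}}\min\big\{x_g^{1/(1-r)}u^{-r/(1-r)},\ u^2\big\}.
$$
The two geometric sequences cross at $u=x_g^{1/(2-r)}$, so the sum is at most $Cx_g^s$. Since $a_g\le2^I$, we also have $M_gb(v_I)\le2^{I+1}(a_g/2^I)^s\le2^{j+1}x_g^s$. By (9), $\sum_gx_g^s\le4D$. Thus
$$
\Big|\hat T_j-\sum_gT(f_g)\Big|\le\Big|\sum_gN_{gj}\Big|+C2^jD.
\tag{11}
$$

*Noise.* The variables $N_{gj}$ are independent across $g$. They are symmetric, being odd functions of $\xi_g$. With $u=2^{i-j}$, the $i$th thresholded term is bounded in absolute value by $3\cdot2^ju|Z|\,1\{|Z|>u\}$ for a standard normal $Z$. For $m\ge1$, the Minkowski and Cauchy–Schwarz inequalities give
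$$
(E|N_{gj}|^m)^{1/m}\le C2^j\sqrt m\Big(1+\sum_{u\in\{2,4,\dots\}}ue^{-u^2/(4m)}\Big)\le C2^jm .
$$
Bernstein's inequality for subexponential variables then gives
$$
P\Big(\Big|\sum_gN_{gj}\Big|>C2^j(\tau\sqrt G+\tau^2)\Big)\le2e^{-\tau^2}.
$$
Summed over the $O(e^{\tau^2/2})$ values of $j$, this tends to zero.

By (11), the CIs $[\hat T_j\pm C2^jD]$ are simultaneously honest for a large enough $C$. By (9), their length is at most $2CD^{r/2}W_G(\mathbf M)$. ∎

## Appendix B: Verification of the regularity condition

We prove Theorem 3.1. Since $\tau=O(\sqrt{\log\log n})$, it suffices to show that
$$
\omega(M,d)=\kappa_0n^{-r/2}M^{1-r}d^r\{1+O(1/\log n)\}
$$
uniformly over $n^{-1/2+\varepsilon/2}\le M/d\le n^{p-\varepsilon/2}$.

Define $h$ by $nM^2h^{2p+1}=d^2$. Then $n^{-1+\varepsilon'}\le h\le n^{-\varepsilon'}$, where $\varepsilon'=\varepsilon/(2p+1)$. Substituting $f(x)=Mh^pg(x/h)$ gives
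$$
\omega(M,d)=n^{-r/2}M^{1-r}d^r\sup\Big\{T(g):\rho(g)\le1,\ \int g^2\,d\Lambda_{n,h}\le1\Big\},
$$
where $\Lambda_{n,h}(E)=\Lambda_n(hE)/(nh)$ and $g$ is defined on the rescaled domain. Let $\kappa_0$ be the same supremum on the line or half-line, with $\Lambda_{n,h}$ replaced by the measure $\Lambda$ that has density $\lambda_\pm$ on the two sides of zero.

Put $R=\lceil\log n\rceil$. By Assumption 3.1, the masses that the two measures assign to $[0,x]$, or to $[-x,0)$, differ by at most $n^{-\varepsilon'/3}$ for $0<x\le R$.

Let $g$ be feasible in either problem. Split any interval $[i,i+1]\subset[-R,R]$ of the domain, with $i$ an integer, into $2p$ equal pieces. The interior of each piece has mass bounded away from zero, so it contains a point where $|g|\le C$. On $(i,i+1)$, the function $g$ is a polynomial of degree below $p$ plus a remainder whose derivatives through order $p$ are bounded by one. Interpolation at the points from alternate pieces bounds the polynomial. Hence $|g^{(k)}|\le C$ for $k<p$ on each side of zero within $[-R,R]$. In particular, $\kappa_0<\infty$. A small smooth bump, restricted to one side of zero in the RD case, shows that $\kappa_0>0$.

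Let $\varphi$ be a smooth function with $0\le\varphi\le1$, equal to one near zero and supported in $(-1,1)$. The function $\tilde g(x)=g(x)\varphi(x/R)$ satisfies
$$
T(\tilde g)=T(g),\qquad|\tilde g|\le|g|,\qquad\rho(\tilde g)\le1+C/R .
$$
Integration by parts on each side of zero gives
$$
\Big|\int\tilde g^2\,d\Lambda_{n,h}-\int\tilde g^2\,d\Lambda\Big|\le CRn^{-\varepsilon'/3}\le C/R .
$$
So $\tilde g/(1+C/R)$ is feasible in the other problem. The two suprema therefore agree up to a factor $1+O(1/\log n)$. ∎
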